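\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{proposition}{\textsc{Proposition}}
\newtheorem{corollary}{\textsc{Corollary}}
\newtheorem{definition}{\textsc{Definition}}
\theoremstyle{remark}
\newtheorem{remark}{{\upshape\textsc{Remark}}}
\newtheorem{assumption}{{\upshape\textsc{Assumption}}}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calF}{\mathcal F}
\newcommand{\calP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{\bf Irrelevant Covariates Can Accelerate a Bayesian Soft Tree: Exact Contraction Exponents and Inconsistent Covariate Selection}
\author{Claude}
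\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A split in a tree is usually read as evidence that its covariate matters. This paper shows that the reading fails for the Bayesian soft-tree Poisson process model, whose gates have one slope per covariate. The dimension is fixed, and the true intensity is a sum of positive anisotropic H\"older components. If some covariate is irrelevant, the posterior of a \emph{single} tree contracts at the minimax rate up to logarithms, for every smoothness and every pattern of interactions. If all covariates are relevant and the root box extends beyond the observation window, the contraction exponent is given by a min--max formula that can be strictly worse. The formula is exact at uniformly rough intensities, which are shown to be typical. For rough additive Lipschitz intensities in two or more covariates, attaching an independent uniform number to each event thus improves the rate from $n^{-1/4}$ to $n^{-1/3}$, up to factors $n^{o(1)}$. At rough intensities with a gap between the two exponents, selecting covariates by their splits is inconsistent: with posterior probability tending to one, the tree routes all but a vanishing fraction of the window through a split on an irrelevant covariate, whenever one is available. With the enlarged root box, a sum of two trees is nearly minimax for every pattern of interactions.
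\end{abstract}

\section{Introduction}

Soft trees replace the binary decisions of a regression tree by logistic gates \citep{Jordan1994,Irsoy2012,LineroYang2018}. \citet{Ma2026} recently used one such tree to model the intensity of a Poisson process on a covariate space. In this soft Poisson process tree (S-PPT), all gates on the same covariate share a slope, and each covariate has its own slope. That paper proves Hellinger consistency under a modified tree prior. It also reports that one soft tree outperformed a boosted ensemble on a ten-dimensional intensity made of main effects and pairwise interactions, with two inactive covariates. It suggests averaging over posterior trees as a possible reason.

Existing theory gives little reason to expect this from one tree. For additive functions of $k$ covariates with nonconstant $C^1$ components, honest hard trees that average within leaves have root mean squared error of order at least $n^{-1/(2+k)}$, while the minimax rate is $n^{-1/3}$ \citep{Tan2022}. Published rates that adapt to additive structure use forests. \citet{RockovaPas2020} and \citet{Jeong2023} study hard forests. \citet{LineroYang2018} adapt to all smoothness levels with soft forests by putting a prior on the number of trees. \citet{Heo2026} assume at least as many trees as components.

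Trees are also used to decide which covariates matter. The usual rule keeps the covariates on which the posterior splits \citep{Linero2018}, and \citet{Liu2021} prove consistency of such a rule for hard trees and forests under suitable priors. In a different direction, \citet{Mentch2022} found that adding noise features can improve bagging through implicit regularization, and warned of the consequences for variable importance. That is the closest earlier observation to the phenomenon studied here. For S-PPT the mechanism is different, and it changes the exponent of the convergence rate.

\textbf{Contributions:} This paper studies S-PPT in fixed dimension, with polynomially decaying split probabilities and uniform cuts, when the truth is a sum of positive H\"older components.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Theorem~\ref{thm: rate} gives the contraction exponent of a single tree for arbitrary interactions and anisotropic smoothness. The matching lower bound holds at uniformly rough intensities, which are typical (Proposition~\ref{prop: typical}). One irrelevant covariate makes the exponent minimax. Without one, the theorem requires a root box larger than the window, apart from one Lipschitz case. Corollary~\ref{cor: noise} deduces that adding pure noise to the data can speed up the posterior by a power of $n$.
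\item Theorem~\ref{thm: selection} shows that the posterior does use the noise. At rough intensities with a gap between the exponents, which include all rough additive intensities with at least two components, it splits on an irrelevant covariate above almost all of the window. A fixed Dirichlet or spike-and-slab prior on the splitting axes does not prevent this.
\item Theorem~\ref{thm: two} treats the additive-tree extension proposed by \citet{Ma2026}. With the larger root box, two trees are nearly minimax, whatever the number of components.
\end{enumerate}

\section{Statistical Model}

\subsection{Bayesian Soft Poisson Process Tree}

The root box is $D=[0,1]^d$ with $d$ fixed. Events are recorded in the window $W=[\eta,1]^d$, where $0\le\eta<1$. The choice $\eta=0$ makes the window equal to the root box. The choice $\eta>0$ pads the root box, and only changes the limits of the closed-form integrals in \citet{Ma2026}.

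Each internal node $u$ of a finite binary tree $T$ has an axis $j_u$ and a cut $c_u$ strictly inside the interval of its cell on that axis. With $\sigma(y)=1/(1+e^{-y})$, a point $\bfx$ turns right at $u$ with probability
\[
g_u(\bfx)=\sigma\{\gamma_{j_u}(x_{j_u}-c_u)\}.
\]
Let $\phi_v(\bfx)$ be the probability of reaching leaf $v$, and let $L$ be the number of leaves. The intensity is
\[
\lambda(\bfx)=\sum_v\lambda_v\phi_v(\bfx),\qquad \lambda_v>0 .
\]
The \emph{hard path} of $\bfx$ is the path that turns right at $u$ exactly when $x_{j_u}>c_u$.

\subsection{Gates as Randomizers}

The following informal picture guides the proofs. A gate with slope near zero is a fair coin, so it averages its two subtrees. A few such gates turn one tree into a forest. A steep gate is a coin only within distance about $1/\gamma_j$ of its cut. To randomize everywhere with a steep covariate, the tree must cut it about $\gamma_j$ times and repeat the subtrees below.

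Now a covariate of smoothness $s_j$ needs a slope of about $\varepsilon^{-1/s_j}$ for accuracy $\varepsilon$, and this slope is shared by all its gates. So a relevant covariate is an expensive coin, while an irrelevant one is free.

\section{Posterior Contraction and Covariate Selection}

\subsection{Notation and Preliminaries}

The data $X^{(n)}$ are $n$ independent Poisson processes on $W$ with intensity $\lambda_0$. The posterior is $\Pi(\cdot\mid X^{(n)})$, and its limits are taken in probability under $\lambda_0$. Norms are taken on $W$ under Lebesgue measure, $|A|$ is the volume of a set $A\subset W$, and $d_H(\lambda,\lambda_0)=\|\sqrt\lambda-\sqrt{\lambda_0}\|_2$. Constants $c,C>0$ may change from line to line and do not depend on $n$.

For $s>0$ and $p=\lceil s\rceil-1$, the $C^s$ norm of a function on $\R$ is the sum of the suprema of its derivatives of order at most $p$ and the $(s-p)$-H\"older constant of its $p$th derivative.

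Let $\calS$ be a nonempty family of nonempty subsets of $[d]=\{1,\dots,d\}$, none containing another. It lists the interactions. The covariates in $V=\bigcup_{S\in\calS}S$ are \emph{relevant}, and the others are \emph{irrelevant}. Each $j\in V$ has a smoothness $s_j>0$. Put $w_j=1/s_j$ for $j\in V$, $w_j=0$ for $j\notin V$, and $w(S)=\sum_{j\in S}w_j$. Define
\[
\omega_*=\max_{S\in\calS}w(S),\qquad
\omega(j)=\max_{S\in\calS}w(S\cup\{j\}),\qquad
\omega=\min_{j\in[d]}\omega(j),\qquad
\omega_\rel=\min_{j\in V}\omega(j).
\]
Thus $\omega=\omega_*$ if some covariate is irrelevant, and $\omega=\omega_\rel\ge\omega_*$ otherwise.

Lower bounds need a truth that is no smoother than stated. Let $\calP_{S,p}$ consist of the sums $\sum_{i\in S}u_i$ in which $u_i$ is a polynomial of degree less than $p$ in $x_i$, with integrable coefficients depending on the other coordinates. The next definition is a spatially uniform version of self-similarity \citep{Gine2010}.

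\begin{definition}\label{def: rough}
An intensity $\lambda_0$ is \emph{uniformly rough} if, for every $S\in\calS$, $p\ge1$ and $\tau>0$, the following holds for all small $\delta$. Every box $Q\subset W$ whose side in each coordinate $i\in S$ is at least $\delta^{w_i}$ satisfies
\[
\inf_{u\in\calP_{S,p}}\int_Q|\lambda_0-u|\dd\bfx\ge\delta^{1+\tau}|Q|.
\]
\end{definition}

\subsection{Sufficient Conditions}\label{sec: conditions}

For one Poisson process, the Kullback--Leibler divergence and the variance of the log likelihood ratio are
\[
K(\lambda)=\int_W\{\lambda_0\log(\lambda_0/\lambda)-\lambda_0+\lambda\},\qquad
K_2(\lambda)=\int_W\lambda_0\log^2(\lambda_0/\lambda).
\]
The squared Hellinger distance between two process laws is $2(1-e^{-d_H^2/2})$. Let $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, and consider the following conditions on sets $\calF_n$.
\begin{itemize}[nosep]
\item[\textbf{C1}.] $\Pi\{K(\lambda)\le\varepsilon_n^2,\ K_2(\lambda)\le\varepsilon_n^2\}\ge e^{-c_1n\varepsilon_n^2}$.
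\item[\textbf{C2}.] $\Pi(\calF_n^c)\le e^{-(c_1+4)n\varepsilon_n^2}$.
\item[\textbf{C3}.] $\calF_n$ is covered by $\exp(Cn\varepsilon_n^2\log n)$ balls of $d_H$-radius $\varepsilon_n$.
\end{itemize}
If these hold and $\varepsilon_n\log n\to0$, Theorems~8.9 and~8.20 of \citet{Ghosal2017} give
\begin{equation}\label{eqn: general}
\Pi\{\calF_n\cap\{d_H(\lambda,\lambda_0)\le\varepsilon_n\log n\}\mid X^{(n)}\}\to1 .
\end{equation}

\subsection{Main Theoretical Results}

\begin{assumption}\label{ass: truth}
For some $R>1$, $\lambda_0(\bfx)=\sum_{S\in\calS}f_S(\bfx_S)$ with $f_S:\R^S\to[1/R,R]$. For each $j\in S$, every section of $f_S$ along coordinate $j$ has $C^{s_j}$ norm at most $R$.
\end{assumption}

\begin{assumption}\label{ass: prior}
A node at depth $h$ splits with probability $\alpha_0(1+h)^{-\beta_0}$, where $0<\alpha_0<1$ and $\beta_0>0$ \citep{Chipman1998}. Axes are drawn with probabilities $\zeta$, and cuts are uniform on the node's interval. The vector $\zeta$ is fixed or has a fixed prior, with $\Pi(\min_j\zeta_j>0)>0$. Independently, $\gamma_j\sim\mathrm{Ga}(a_0,b_0)$ and $\lambda_v\sim\mathrm{Ga}(\kappa,\kappa/\xi)$, with fixed positive hyperparameters.
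\end{assumption}

\begin{assumption}\label{ass: window}
At least one of the following holds: (i) some covariate is irrelevant; (ii) $\eta>0$; (iii) $s_j\le1$ for all $j\in V$, and $\omega=w(V)$.
\end{assumption}

\begin{remark}
No estimator converges faster than $n^{-1/(2+\omega_*)}$ uniformly under Assumption~\ref{ass: truth}. This is Assouad's bound applied to one component with $w(S)=\omega_*$: there is room for order $\varepsilon^{-\omega_*}$ bumps of height $c\varepsilon$ and sides $\varepsilon^{w_i}$, and each carries Kullback--Leibler information of order $n\varepsilon^{2+\omega_*}$.
\end{remark}

Roughness is the typical case, in the sense of prevalence \citep{Fraysse2006}.

\begin{proposition}\label{prop: typical}
There is a random function $G$ with the following property. For every $\lambda_0$ satisfying Assumption~\ref{ass: truth} and every sufficiently small $a>0$, the intensity $\lambda_0+aG$ satisfies Assumption~\ref{ass: truth} with $2R$ in place of $R$, and is almost surely uniformly rough.
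\end{proposition}

\begin{theorem}[Exact exponent]\label{thm: rate}
Under Assumptions~\ref{ass: truth}--\ref{ass: window},
\[
\Pi\{d_H(\lambda,\lambda_0)\le n^{-1/(2+\omega)}(\log n)^{3d+1}\mid X^{(n)}\}\to1 .
\]
If $\lambda_0$ is also uniformly rough, then for every $\tau>0$,
\[
\Pi\{d_H(\lambda,\lambda_0)\le n^{-1/(2+\omega)-\tau}\mid X^{(n)}\}\to0 .
\]
\end{theorem}

The prior knows neither $\calS$ nor the smoothness. With an irrelevant covariate, $\omega=\omega_*$, so one tree is adaptively minimax up to logarithms.

\begin{corollary}[Noise accelerates the posterior]\label{cor: noise}
Let Assumptions~\ref{ass: truth}--\ref{ass: window} hold with $V=[d]$, $\omega_\rel>\omega_*$ and $\lambda_0$ uniformly rough. Posterior draws then have error $n^{-1/(2+\omega_\rel)+o(1)}$. Attach to each event an independent uniform mark on $[\eta,1]$, fit the model in dimension $d+1$, and integrate the mark out of each draw. The resulting draws have error at most $n^{-1/(2+\omega_*)}(\log n)^{3d+4}$, with posterior probability tending to one.
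\end{corollary}

\begin{theorem}[Inconsistent selection]\label{thm: selection}
Let Assumptions~\ref{ass: truth} and~\ref{ass: prior} hold, with any $\eta\in[0,1)$. Suppose that $\lambda_0$ is uniformly rough, that some covariate is irrelevant, and that $\omega_\rel>\omega_*$. For every $\tau_0>0$ there is $c>0$ such that, with posterior probability tending to one:
\begin{enumerate}[label=(\alph*),nosep]
\item for all $\bfx\in W$ outside a set of volume $n^{-c}$, the hard path of $\bfx$ contains a split on an irrelevant covariate $j$ with $\gamma_j\le n^{\tau_0}$;
\item every relevant covariate $i$ has $\gamma_i\ge n^{w_i/(2+\omega_*)-\tau_0}$.
\end{enumerate}
In particular, the posterior probability that the tree splits only on relevant covariates tends to zero.
\end{theorem}

\begin{remark}
The fitted intensity is still nearly constant along every irrelevant covariate, by Theorem~\ref{thm: rate}. What fails is the use of splits as evidence of relevance. Assumption~\ref{ass: prior} allows Dirichlet and spike-and-slab priors on $\zeta$, so these do not repair it.
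\end{remark}

\begin{theorem}[Two trees suffice]\label{thm: two}
Fix $M\ge2$ and let $\lambda$ be the sum of $M$ independent soft trees, each with its own slopes and with the prior in Assumption~\ref{ass: prior}. If $\eta>0$ and Assumption~\ref{ass: truth} holds, then
\[
\Pi\{d_H(\lambda,\lambda_0)\le n^{-1/(2+\omega_*)}(\log n)^{3d+1}\mid X^{(n)}\}\to1 .
\]
\end{theorem}

All proofs are in the Supplementary Material. The lower bounds rest on a deterministic statement, Proposition~\ref{prop: count}, which holds for every $\eta$ and involves no prior.

\section{Illustrations}

Table~\ref{table: exponents} evaluates the exponents for $k$ relevant covariates. When the smoothness is common, $\omega_\rel=\omega_*$ exactly when some covariate belongs to every interaction of the largest order. For additive intensities with $k\ge2$ there is always a gap, and it equals the weight of the smoothest covariate.

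\begin{table}[ht]
\caption{One tree has rate $n^{-1/(2+\omega_*)}$ with an irrelevant covariate and $n^{-1/(2+\omega_\rel)}$ without one, up to factors $n^{o(1)}$, for uniformly rough intensities under Assumptions~\ref{ass: truth}--\ref{ass: window}.}\label{table: exponents}
\centering
\begin{tabular}{lcc}
\toprule
Structure & $\omega_*$ & $\omega_\rel$\\
\midrule
Additive, $k\ge2$, common smoothness $s$ & $1/s$ & $2/s$\\
Additive, $k\ge2$, unequal smoothness & $1/s_{\min}$ & $1/s_{\min}+1/s_{\max}$\\
All interactions of order $r<k$ & $r/s$ & $(r+1)/s$\\
Pairs $\{1,2\},\{1,3\},\dots,\{1,k\}$ & $2/s$ & $2/s$\\
Pairs $\{1,2\},\{2,3\},\{3,4\}$ & $2/s$ & $3/s$\\
\bottomrule
\end{tabular}
\end{table}

The simplest case needs no padding. Let $\eta=0$ and $\lambda_0=f_1(x_1)+f_2(x_2)$ be Lipschitz and uniformly rough, so that Assumption~\ref{ass: window}(iii) holds.On the unit square the exponent is $1/4$. With a third, meaningless coordinate the exponent is $1/3$, and the posterior inclusion probability of that coordinate tends to one.

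The ten-dimensional example of \citet{Ma2026} has low-order components and two inactive covariates. Its components are piecewise smooth and not uniformly rough, so the lower bounds here do not apply to it. The results nevertheless offer a second possible reason for the performance seen there: each posterior draw can already be a forest.

\section{Concluding Remarks}

Covariate-specific slopes let a soft tree use an irrelevant covariate as a coin. For sums of positive H\"older components this gives one tree the minimax exponent. At typical additive intensities it also makes selection by splits inconsistent. Relevance should therefore be judged from the fitted intensity.

Several cases remain open. The exact exponent is not established when all covariates are relevant and $\eta=0$, outside Assumption~\ref{ass: window}(iii), because the steep coin constructed below fails near one face of the root box. The upper bounds use deep trees, and so do not cover the exponentially decaying split probabilities in the consistency theorem of \citet{Ma2026}. Finally, the lower bounds concern draws from the exact posterior. They say nothing about the posterior mean, or about how quickly a sampler finds these trees.

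\begin{thebibliography}{99}\small
\bibitem[Castillo(2008)]{Castillo2008} Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2, 1281--1299.
\bibitem[Chipman et~al.(1998)]{Chipman1998} Chipman, H., George, E. and McCulloch, R. (1998). Bayesian CART model search. \emph{J. Amer. Statist. Assoc.} 93, 935--948.
\bibitem[Fraysse and Jaffard(2006)]{Fraysse2006} Fraysse, A. and Jaffard, S. (2006). How smooth is almost every function in a Sobolev space? \emph{Rev. Mat. Iberoam.} 22, 663--682.
\bibitem[Ghosal and van~der Vaart(2017)]{Ghosal2017} Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.
\bibitem[Gin\'e and Nickl(2010)]{Gine2010} Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation. \emph{Ann. Statist.} 38, 1122--1170.
\bibitem[Heo and Jeong(2026)]{Heo2026} Heo, J. and Jeong, S. (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.
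\bibitem[Irsoy et~al.(2012)]{Irsoy2012} Irsoy, O., Y{\i}ld{\i}z, O. and Alpayd{\i}n, E. (2012). Soft decision trees. \emph{Proc. ICPR}.
\bibitem[Jeong and Ro\v{c}kov\'a(2023)]{Jeong2023} Jeong, S. and Ro\v{c}kov\'a, V. (2023). The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.} 24.
\bibitem[Jordan and Jacobs(1994)]{Jordan1994} Jordan, M. and Jacobs, R. (1994). Hierarchical mixtures of experts and the EM algorithm. \emph{Neural Comput.} 6, 181--214.
\bibitem[Linero(2018)]{Linero2018} Linero, A. (2018). Bayesian regression trees for high-dimensional prediction and variable selection. \emph{J. Amer. Statist. Assoc.} 113, 626--636.
\bibitem[Linero and Yang(2018)]{LineroYang2018} Linero, A. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. B} 80, 1087--1110.
\bibitem[Liu et~al.(2021)]{Liu2021} Liu, Y., Ro\v{c}kov\'a, V. and Wang, Y. (2021). Variable selection with ABC Bayesian forests. \emph{J. R. Stat. Soc. B} 83, 453--481.
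\bibitem[Ma(2026)]{Ma2026} Ma, P. (2026). Bayesian soft-tree Poisson process model for covariate-dependent point patterns. arXiv:2610.11343.
\bibitem[Maz'ya and Schmidt(2007)]{Mazya2007} Maz'ya, V. and Schmidt, G. (2007). \emph{Approximate Approximations}. American Mathematical Society.
\bibitem[Mentch and Zhou(2022)]{Mentch2022} Mentch, L. and Zhou, S. (2022). Getting better from worse: augmented bagging and a cautionary tale of variable importance. \emph{J. Mach. Learn. Res.} 23.
\bibitem[Paterson and Yao(1992)]{Paterson1992} Paterson, M. and Yao, F. (1992). Optimal binary space partitions for orthogonal objects. \emph{J. Algorithms} 13, 99--113.
\bibitem[Ro\v{c}kov\'a and van~der Pas(2020)]{RockovaPas2020} Ro\v{c}kov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.} 48, 2108--2131.
\bibitem[Tan et~al.(2022)]{Tan2022} Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. \emph{Proc. AISTATS}. arXiv:2110.09626.
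\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

Throughout, $n$ is large. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in the variables at hand.

\section{Approximation and Prior Mass}

\subsection{Comb Trees}

Let $n^{-C}\le b\le n^{-c}$, and put
\begin{equation}\label{eqn: comb}
N=\lceil b^{-1}\log^5n\rceil,\qquad\Delta=\log^{-2}n,\qquad\gamma=N\Delta,\qquad c_k=k/N .
\end{equation}
Then $\gamma b\ge\log^3n$. Let $g_k(t)=\sigma(\gamma t-k\Delta)$. The \emph{comb} is the one-dimensional tree that splits at $c_1$, splits the right child at $c_2$, and so on up to $c_{N-1}$. Its leaves, called teeth, have weights
\[
\varphi_k=(1-g_k)\prod_{l=1}^{k-1}g_l\quad(k<N),\qquad\varphi_N=\prod_{l=1}^{N-1}g_l .
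\]
The next lemma shows that each residue class of teeth can approximate a smooth function by itself. Its proof is a quasi-interpolation argument of the kind used by \citet{Mazya2007}.

\begin{lemma}\label{lem: comb}
Fix $s>0$, an integer $m\ge1$ and $\eta'\in(0,1/6]$, and let $p=\lceil s\rceil-1$. There are weights $\theta=(\theta_0,\dots,\theta_p)$, summing to one and tending to $(1,0,\dots,0)$, such that for every residue $r$ the operator
\[
A_rf(t)=m\sum_{\substack{1\le k\le N\\k\equiv r\ (\mathrm{mod}\ m)}}a_k(f)\,\varphi_k(t),\qquad a_k(f)=\sum_{i=0}^p\theta_if(c_k+ib),
\]
satisfies $|A_rf(t)-f(t)|\le Cb^s\|f\|_{C^s}$ on $[\eta',1]$. If $m=1$, the bound holds on $[0,1]$ provided that $s\le1$ or $f$ is constant on $(-\infty,1/3]$.
\end{lemma}

\begin{proof}
We may take $\|f\|_{C^s}\le1$.

\step{Step 1. Pass to an infinite comb.}
For $k\in\mathbb Z$, let $P_k=\prod_{l\le k}g_l$, with $l$ ranging over the integers, and let $\Phi_k=P_{k-1}-P_k$. Then
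\[
\Phi_k(t)=H(\gamma t-k\Delta),\qquad H(y)=\{1-\sigma(y)\}\prod_{l\ge1}\sigma(y+l\Delta).
\]
Telescoping gives $\sum_k\Phi_k=1$, and integrating over one period gives $\int H=\Delta$. For $t\in[\eta',1]$,
\[
1-P_0(t)\le\sum_{l\ge0}e^{-\gamma t-l\Delta}\le2e^{-\gamma\eta'}/\Delta,\qquad
\varphi_N(t)\le\sigma(1)^{\lfloor1/\Delta\rfloor}.
\]
The second bound uses the last $\lfloor1/\Delta\rfloor$ gates, whose arguments are at most one. Both quantities are negligible. Moreover, $\Phi_k=P_0\varphi_k$ for $1\le k<N$, while $\sum_{k\le0}\Phi_k=1-P_0$ and $\sum_{k\ge N}\Phi_k=P_0\varphi_N$. Up to a negligible error on $[\eta',1]$, we may therefore replace $\varphi_k$ by $\Phi_k$ and sum over all integers $k\equiv r$.

\step{Step 2. Compute the moments of a residue class.}
If $|\operatorname{Im}z|\le\pi/2$, then $\operatorname{Re}e^{\pm z}\ge0$, so
\begin{equation}\label{eqn: strip}
|\sigma(z)|\le\min(1,e^{\operatorname{Re}z}),\qquad|1-\sigma(z)|\le\min(1,e^{-\operatorname{Re}z}).
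\end{equation}
Hence $H$ is analytic on this strip, and its first two factors give $|H(z)|\le e^{1-|\operatorname{Re}z|}$ there. Shifting the contour bounds the Fourier transform of $y^qH(y)$ at frequency $\nu$ by $C_qe^{-\pi|\nu|/2}$. Let $Y$ have density $H/\Delta$, and write $y_k=\gamma t-k\Delta$. Poisson summation gives, for $q=0,\dots,p$,
\begin{equation}\label{eqn: moments}
m\sum_{k\equiv r}H(y_k)y_k^q=\mathbb EY^q+O\big(\Delta^{-1}e^{-\pi^2/(m\Delta)}\big),
\end{equation}
and the error is negligible. The bound on $H$ also shows that $\mathbb E|Y|^q$ and $m\sum_kH(y_k)|y_k|^q$ are $O(\log^2n)$ for $q\le p+1$.

\step{Step 3. Choose the weights.}
Define $\theta$ by
\[
\sum_{i=0}^p\theta_i\,\mathbb E\{i-Y/(\gamma b)\}^q=1_{\{q=0\}},\qquad q=0,\dots,p .
\]
Since $\gamma b\ge\log^3n$, the matrix of this system tends to the Vandermonde matrix $(i^q)$. Thus $\theta$ exists, sums to one, and tends to $(1,0,\dots,0)$.

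Expand $f$ around $t$ to order $p$, noting that $c_k+ib-t=b\{i-y_k/(\gamma b)\}$. By \eqref{eqn: moments}, the Taylor polynomial contributes $f(t)$ plus a negligible error. The remainder contributes at most
\[
Cb^s\Big\{1+(\gamma b)^{-s}\,m\sum_{k\equiv r}H(y_k)|y_k|^s\Big\}\le Cb^s .
\]
Here H\"older's inequality, with \eqref{eqn: moments} for $q=0$, bounds the sum by $C(\log^2n)^{s/(p+1)}$.

\step{Step 4. Treat the left boundary.}
Let $m=1$ and $t\in[0,1]$. Each tooth with $c_k<t-b$ has weight at most $e^{-\gamma b}$. The teeth with $c_k>t+2b$ have total weight at most $e^{-\gamma b}$. So all but negligible weight lies on teeth with $|c_k-t|\le2b$. On these teeth, $|a_k(f)-f(t)|\le Cb^s$ if $s\le1$. If $t\le1/6$ and $f$ is constant on $(-\infty,1/3]$, then $a_k(f)=f(t)$ on them. This proves the last assertion.
\end{proof}

\subsection{Prior Mass}

Consider two trees with the same shape and axes, whose leaf values and slopes are at most $B\ge1$, and whose corresponding parameters differ by at most $\rho$. Each gate differs by at most $B\rho$. Changing one gate changes the intensity by at most $B$ times as much, so
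\begin{equation}\label{eqn: lipschitz}
\|\lambda-\lambda'\|_\infty\le(1+LB^2)\rho .
\end{equation}

\begin{proposition}\label{prop: mass}
Let Assumptions~\ref{ass: truth} and~\ref{ass: prior} hold, and let $n^{-1}\le\varepsilon\le n^{-c}$. If $j\notin V$ or $\eta>0$, then
\[
\Pi\{\|\lambda-\lambda_0\|_\infty\le C\varepsilon\}\ge\exp\{-C\varepsilon^{-\omega(j)}(\log n)^{5d+1}\}.
\]
If all $s_i\le1$, the same bound holds for every $\eta$ with $w(V)$ in place of $\omega(j)$.
\end{proposition}

\begin{proof}
For $i\in V$, put $b_i=\varepsilon^{w_i}$ and define $N_i,\gamma_i$ by \eqref{eqn: comb}. Every comb on coordinate $i$ below uses these values, so the slopes are shared as the model requires.

\step{Step 1. Decompose the truth.}
Let $\chi_+:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put $\chi_-=1-\chi_+$. For $S\in\calS$ and $o\in\{+,-\}^S$, define
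\[
F_{S,o}=(f_S-R^{-1})\prod_{i\in S}\chi_{o_i}(x_i)+2^{-\#S}R^{-1}.
\]
List these functions as $F_1,\dots,F_m$. They sum to $\lambda_0$, lie between two positive constants, and have bounded sectional H\"older norms. The function $F_{S,o}$ is constant in $x_i$ on $(-\infty,1/3]$ if $o_i=+$, and on $[2/3,\infty)$ if $o_i=-$.

\step{Step 2. Approximate one term.}
For $F=F_{S,o}$, take a comb on the first coordinate of $S$, attach to each tooth a comb on the second, and so on. When $o_i=-$, reflect the comb and its operator by $t\mapsto1-t$. The leaf weights are products of tooth weights. So this tree represents $A^{(1)}\cdots A^{(q)}F$, where $q=\#S$ and $A^{(l)}$ is the operator of Lemma~\ref{lem: comb} with modulus one, acting on the $l$th coordinate of $S$. Each operator is bounded in the supremum norm, and
\[
A^{(1)}\cdots A^{(q)}F-F=\sum_{l=1}^qA^{(1)}\cdots A^{(l-1)}(A^{(l)}F-F).
\]
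The error on $D$ is therefore at most $C\sum_ib_i^{s_i}\le C\varepsilon$. Because $\theta\to(1,0,\dots,0)$, each leaf value is a value of $F$ plus $o(1)$. The leaf values thus lie between two positive constants.

\step{Step 3. Combine the terms in one tree.}
Suppose first that $j\notin V$. Start with a comb-shaped tree on coordinate $j$ with $m$ teeth, cuts $k/m$ and slope $\gamma_j=\varepsilon$. Its gates equal $1/2+O(\varepsilon)$, so tooth $r$ has weight $\pi_r+O(\varepsilon)$, where $\pi_r=2^{-\min(r,m-1)}$. Attach to tooth $r$ the tree of Step~2 for $F_r/\pi_r$. The error on $D$ is $O(\varepsilon)$.

Suppose next that $j\in V$ and $\eta>0$. Start with the comb with $N_j$ teeth on coordinate $j$. Assign the teeth $k\equiv r\pmod m$ to $F_r=F_{S,o}$, and attach to each of them the nested combs on $S\setminus\{j\}$. Choose the leaf values so that these teeth together represent $F_r$ with $A_r$ applied in $x_j$ and the operators of Step~2 applied in the other coordinates of $S$. If $j\notin S$, we regard $F_r$ as constant in $x_j$. Lemma~\ref{lem: comb} with $\eta'=\min(\eta,1/6)$ and the same telescoping sum give error $O(\varepsilon)$ on $W$.

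In both cases the leaf values lie between positive constants, and
\[
L\le C\varepsilon^{-\omega(j)}(\log n)^{5d}.
\]
If all $s_i\le1$, we may instead apply Step~2 directly to $\lambda_0$ on the coordinates $V$, using the last assertion of Lemma~\ref{lem: comb}. This gives the exponent $w(V)$.

\step{Step 4. Bound the prior probability.}
The number $L$ and all slopes are at most $n^C$. By \eqref{eqn: lipschitz}, moving every parameter by at most $n^{-A}$ changes $\lambda$ by at most $\varepsilon$, if $A$ is large.

Condition on $\min_i\zeta_i\ge c$, which has positive probability for small $c$. The shape and axes then have probability at least $\{c(1+L)^{-\beta_0}\}^L$. Along any path, the target cuts on one axis are at least $n^{-C}$ from each other and from $0$ and $1$. Hence, given that its ancestors are within $n^{-A}$ of their targets, each cut is within $n^{-A}$ of its own with probability at least $n^{-A}$.

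Each leaf value is within $n^{-A}$ of its target with probability at least $cn^{-A}$. For a relevant slope the probability is at least $n^{-C}e^{-b_0\gamma_i}$, where $\gamma_i\le N_i\le L$. For the slope $\varepsilon$ it is at least $n^{-C}$. The product of these bounds is at least $e^{-CL\log n}$.
\end{proof}

\subsection{Verification of Conditions C1--C3}

\begin{lemma}\label{lem: contraction}
Let $\lambda$ be a sum of a fixed number of independent trees with the prior in Assumption~\ref{ass: prior}, and let Assumption~\ref{ass: truth} hold. Suppose that the bound of Proposition~\ref{prop: mass} holds with an exponent $\bar\omega>0$. Then, with posterior probability tending to one,
\[
d_H(\lambda,\lambda_0)\le n^{-1/(2+\bar\omega)}(\log n)^{3d+1},
\]
each tree has at most $n^{\bar\omega/(2+\bar\omega)}(\log n)^{6d+1}$ leaves, and all leaf values are at most $n$.
\end{lemma}

\begin{proof}
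Let $\varepsilon_n=n^{-1/(2+\bar\omega)}(\log n)^{3d}$. As $\lambda_0\ge1/R$, both $K$ and $K_2$ are at most $C\|\lambda-\lambda_0\|_\infty^2$ near $\lambda_0$. Also $\varepsilon_n^{-\bar\omega}(\log n)^{5d+1}\le n\varepsilon_n^2$. The prior mass bound at $\varepsilon=c\varepsilon_n$ therefore gives C1.

A tree is almost surely finite, since the expected number of nodes at depth $h$ is $\prod_{i<h}2\alpha_0(1+i)^{-\beta_0}\to0$. Choose $h_0$ with $(1+h_0)^{\beta_0}\ge4e^2$. There are at most $4^k$ shapes with $k$ internal nodes, and at most $2^{h_0}$ of these nodes have depth below $h_0$. Hence
\[
\Pi(L=k+1)\le4^k(4e^2)^{-(k-2^{h_0})}\le Ce^{-2k}.
\]
Let $\calF_n$ be the event that all leaf counts, slopes and leaf values are at most $J=An\varepsilon_n^2$. The last bound and the Gamma tails give $\Pi(\calF_n^c)\le e^{-cJ}$, with $c$ independent of $A$. So C2 holds for large $A$.

Within $\calF_n$, a tree has at most $J(4d)^J$ choices of shape and axes, and at most $2J+d$ parameters. By \eqref{eqn: lipschitz}, a grid of $n^C$ values per parameter gives uniform accuracy $\varepsilon_n^2$. Since $d_H^2\le\|\cdot\|_1$, C3 follows. Now apply \eqref{eqn: general}.
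\end{proof}

\section{Structure of Accurate Trees}

The next argument charges each small box to a leaf with several faces near it, in the spirit of lower bounds for binary space partitions \citep{Paterson1992}. The key point is that the first split near a box is an ancestor of every leaf that matters there. Its axis is therefore added to every interaction.

\begin{proposition}\label{prop: count}
Let $\lambda_0$ be uniformly rough. Fix $\vartheta\in(0,1)$, $\tau_0>0$ and $\tau\in(0,\tau_0/2]$ with $w_i(\vartheta-3\tau)>2\tau$ for all $i\in V$. Put $\varepsilon=n^{-\vartheta}$ and $\delta=n^{3\tau}\varepsilon$. For large $n$, every soft tree with $L\le n$, leaf values at most $n$ and $\|\lambda-\lambda_0\|_1\le\varepsilon$ has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $\gamma_i>n^{-\tau}\delta^{-w_i}$ for every $i\in V$.
\item Outside a set of volume $n^{-\tau}$, $W$ is the union of sets $W_1,\dots,W_d$ such that the hard path of each $\bfx\in W_j$ contains a split on $j$, and
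\[
|W_j|\le CLn^{2d\tau}\delta^{\omega(j)} .
\]
If $j\notin V$ and $\gamma_j>n^{\tau_0}$, this bound holds with an extra factor $n^{-\tau_0/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\delta\ge1/n$, the lower bound in Definition~\ref{def: rough} is at least $n^{2\tau}\varepsilon|Q|$.

\step{Step 1. Bound the relevant slopes.}
Suppose that $\gamma_i\le n^{-\tau}\delta^{-w_i}$ for some $i\in S\in\calS$. By \eqref{eqn: strip}, $\lambda$ is analytic in $x_i$ on $|\operatorname{Im}x_i|\le\pi/(2\gamma_i)$, with modulus at most $\sum_v\lambda_v\le n^2$.

Partition $W$ into boxes with sides in $[\delta^{w_l},2\delta^{w_l}]$ for $l\in S$, and fix $p\ge3/\tau$. On each box, Cauchy's estimate shows that $\lambda$ is within $(2n^{-\tau})^pn^2\le C/n$ of its Taylor polynomial of degree $p-1$ in $x_i$. That polynomial belongs to $\calP_{S,p}$. Summing the roughness bound over the boxes gives
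\[
\varepsilon\ge(n^{2\tau}\varepsilon-C/n)|W|,
\]
which is false for large $n$. This proves (a).

\step{Step 2. Localize the tree.}
Put $\ell_i=n^{2\tau}\delta^{w_i}$ for $i\in V$, and $\ell_i=n^{-\tau_0/2}$ for irrelevant $i$ with $\gamma_i>n^{\tau_0}$. Call these coordinates \emph{steep}. They satisfy $\ell_i\to0$ and $\gamma_i\ell_i\ge n^\tau$. Partition $W$ into a grid of boxes $Q=\prod_iQ_i$, with sides in $[\ell_i,2\ell_i]$ in the steep coordinates and no subdivision in the others.

A cut on a steep coordinate $i$ is \emph{far} from $Q$ if its distance from $Q_i$ exceeds $\ell_i$. Every other cut is \emph{near}. Form the tree $T_Q$ by replacing each node with a far cut by its child on the side of $Q$, and let $\lambda_Q$ be its intensity. A point of $Q$ takes the other side at some far cut with probability at most $Le^{-n^\tau}$. Hence $|\lambda-\lambda_Q|\le n^2e^{-n^\tau}$ on $Q$.

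\step{Step 3. Find a leaf with many near cuts.}
Call $Q$ \emph{good} if $\int_Q|\lambda-\lambda_0|\le n^\tau\varepsilon|Q|$. The other boxes have total volume at most $n^{-\tau}$.

Let $Q$ be good and $S\in\calS$. Some leaf of $T_Q$ has near cuts on all coordinates of $S$ along its path. Otherwise each leaf weight of $T_Q$ would be free of some $x_i$ with $i\in S$, so that $\lambda_Q\in\calP_{S,1}$. Roughness would then give $\int_Q|\lambda_Q-\lambda_0|\ge n^{2\tau}\varepsilon|Q|$, contradicting Step~2 and the choice of $Q$.

In particular, $T_Q$ has a root split. Let $j(Q)$ be its axis, and let $W_j$ be the union of the good boxes with $j(Q)=j$. All cuts above this split in $T$ are far, so it lies on the hard path of every point of $Q$. It also lies on the path of every leaf of $T_Q$.

Choose $S_j\in\calS$ with $w(S_j\cup\{j\})=\omega(j)$, and let $U_j$ be the set of steep coordinates in $S_j\cup\{j\}$. For each box $Q\subset W_j$ we have found a leaf $v(Q)$ of $T_Q$ with near cuts on every coordinate of $U_j$.

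\step{Step 4. Count the boxes charged to one leaf.}
Fix $i\in U_j$. We claim that, in coordinate $i$, the cell of $v(Q)$ in $T$ has an endpoint within $\ell_i$ of $Q_i$. Let $c$ be a near cut on $i$ along its path. By symmetry, suppose that the path turns right there. The lower endpoint $c'$ of the cell is the largest cut on $i$ at which the path turns right, so $c'\ge c$. If $c'$ were far, then $Q_i$ would lie more than $\ell_i$ to its right, because the path follows $Q$ at far cuts. Then $c$ would be far too. So $c'$ is near, as claimed.

A fixed cell has two endpoints in coordinate $i$, and at most eight grid intervals lie within $\ell_i$ of one of them. The boxes of $W_j$ charged to one leaf therefore have total volume at most $\prod_{i\in U_j}16\ell_i$. Summing over the $L$ leaves gives $|W_j|\le CL\prod_{i\in U_j}\ell_i$, which is (b).
\end{proof}

\section{Proofs of the Main Results}

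By Cauchy--Schwarz, $\|\lambda-\lambda_0\|_1\le d_H(d_H+2\|\sqrt{\lambda_0}\|_2)\le Cd_H$ whenever $d_H=d_H(\lambda,\lambda_0)\le1$.

\begin{proof}[Proof of Theorem~\ref{thm: rate}]
In each case of Assumption~\ref{ass: window}, Proposition~\ref{prop: mass} holds with exponent $\omega$. Lemma~\ref{lem: contraction} gives the upper bound.

For the lower bound we show that more accurate trees lie where the posterior has no mass, as in \citet{Castillo2008}. Put $\vartheta_1=1/(2+\omega)$ and fix $\tau'\in(0,1/4)$. By Lemma~\ref{lem: contraction}, we may restrict to trees with $L\le n^{\omega\vartheta_1}(\log n)^{6d+1}$ and leaf values at most $n$.

Suppose that such a tree has $d_H\le n^{-\vartheta_1-2\tau'}$. Apply Proposition~\ref{prop: count} with $\vartheta=\vartheta_1+\tau'$, $\tau_0=1$ and small $\tau$. Since $\omega(j)\ge\omega$ for all $j$,
\[
|W|\le n^{-\tau}+Cn^{-\omega\tau'+(2d+3\omega)\tau}(\log n)^{6d+1}.
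\]
For small $\tau$ the right side tends to zero. So no such tree exists for large $n$. As $\tau'$ is arbitrarily small, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: noise}]
The first statement is Theorem~\ref{thm: rate} with $\omega=\omega_\rel$. The marked events form a Poisson process on $[\eta,1]^{d+1}$ with intensity $\lambda_0(\bfx)/(1-\eta)$. The mark is irrelevant, so Theorem~\ref{thm: rate} applies in dimension $d+1$ with $\omega=\omega_*$. Integrating out a coordinate does not increase the Hellinger distance, by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: selection}]
Put $\vartheta_*=1/(2+\omega_*)$ and fix a small $\tau>0$. By Proposition~\ref{prop: mass} and Lemma~\ref{lem: contraction}, with posterior probability tending to one,
\[
\|\lambda-\lambda_0\|_1\le n^{-\vartheta_*+\tau},\qquad L\le n^{\omega_*\vartheta_*+\tau}\le n,\qquad\max_v\lambda_v\le n .
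\]
Apply Proposition~\ref{prop: count} with $\vartheta=\vartheta_*-\tau$, so that $\delta=n^{-\vartheta_*+4\tau}$. Its first part gives $\gamma_i>n^{w_i\vartheta_*-(1+4w_i)\tau}$. This proves (b) for small $\tau$.

Its second part gives, with $C_1=1+2d+4\omega_\rel$,
\[
|W_j|\le
\begin{cases}
Cn^{C_1\tau-\vartheta_*(\omega_\rel-\omega_*)},&j\in V,\\
Cn^{C_1\tau-\tau_0/2},&j\notin V,\ \gamma_j>n^{\tau_0}.
\end{cases}
\]
Both exponents are negative for small $\tau$. Outside a set of volume $n^{-c}$, every point of $W$ therefore lies in some $W_j$ with $j\notin V$ and $\gamma_j\le n^{\tau_0}$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: two}]
Assign the components with $1\notin S$ to the first tree. Coordinate $1$ is irrelevant for their sum, so Proposition~\ref{prop: mass} with $j=1$ applies with exponent $\max_{S\not\ni1}w(S)\le\omega_*$.

Assign the components with $1\in S$ to the second tree. For them $S\cup\{1\}=S$. Since $\eta>0$, Proposition~\ref{prop: mass} with $j=1$ again gives an exponent at most $\omega_*$.

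Let any tree with no assigned component be a single leaf with value at most $\varepsilon$, which has probability at least $c\varepsilon^\kappa$. By independence, the prior mass bound holds for the sum with exponent $\omega_*$. Lemma~\ref{lem: contraction} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: typical}]
For each $S\in\calS$, take a nonzero smooth function $\psi$ with compact support in $(0,1)^S$. With independent $Z_{k,z}\sim\mathrm{Unif}[-1,1]$, set
\[
G_S(\bfx_S)=\sum_{k\ge1}k^{-2}2^{-k}\sum_{z\in\mathbb Z^S}Z_{k,z}\,\psi\big((2^{kw_i}x_i-z_i)_{i\in S}\big),\qquad G=\sum_{S\in\calS}G_S .
\]
The bumps at level $k$ are supported in disjoint cells with sides $2^{-kw_i}$. The $k$th term of the series has sectional $C^{s_i}$ norms at most $Ck^{-2}$. Thus, for small $a$, the components $f=f_S+aG_S$ satisfy Assumption~\ref{ass: truth} with $2R$.

Fix $S$, $p$ and $\tau$. Every other set in $\calS$ omits a coordinate of $S$, so the other components belong to $\calP_{S,1}$. By Fubini's theorem it suffices to verify the inequality in Definition~\ref{def: rough} for $f$, on boxes in $[0,1]^S$.

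Let $\psi_p=(\prod_{i\in S}\partial_i^{2p})\psi$. Integration by parts shows that $\psi_p$ annihilates $\calP_{S,p}$, and that
\[
\Big|\int\psi\psi_p\Big|=\int\Big\{\Big(\prod_{i\in S}\partial_i^p\Big)\psi\Big\}^2>0 .
\]
Let $Y_{k,z}$ be the average, over cell $(k,z)$, of $f$ times the correspondingly rescaled $\psi_p$. Conditionally on the other levels, $Y_{k,z}$ is a constant plus a fixed nonzero multiple of $k^{-2}2^{-k}Z_{k,z}$. Call the cell \emph{weak} if $|Y_{k,z}|\le2^{-k(1+\tau/2)}$. Conditionally, the cells of level $k$ are weak independently, each with probability at most $Ck^22^{-k\tau/2}$.

Fix an integer $B>2w(S)/\tau$, and group the cells of each level into aligned runs of $B$ consecutive cells along one axis. The probability that some run at level $k$ meeting $[0,1]^S$ has only weak cells is at most $C2^{kw(S)}(Ck^22^{-k\tau/2})^B$. This is summable. By Borel--Cantelli, almost surely no such run exists for large $k$.

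Now let $Q$ have sides at least $\delta^{w_i}$. Take the least $k$ with $4B\,2^{-kw_i}\le\delta^{w_i}$ for all $i\in S$, so that $2^{-k}\ge c\delta$. The runs contained in $Q$ cover at least a fraction $2^{-\#S}$ of it. For small $\delta$, each contains a cell that is not weak. On that cell, the average of $|f-u|$ is at least $2^{-k(1+\tau/2)}/\sup|\psi_p|$ for every $u\in\calP_{S,p}$. Hence
\[
\int_Q|f-u|\ge c\delta^{1+\tau/2}|Q|\ge\delta^{1+\tau}|Q|
\]
for small $\delta$. Intersecting these almost sure events over $S$, $p$ and rational $\tau$ completes the proof.
\end{proof}

\end{document}
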